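# How Unbalanced Can Counterfactual Contexts Be? Sharp Thresholds for Contrastive Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time self-distillation rewards a response by its log-likelihood ratio under an "excellent reasoning" context and a "wrong reasoning" context, and steers generation by the reward accumulated so far. An effect shared by the two contexts cancels from the reward of a complete response. It does not cancel from the reward of a prefix, so steering can lower the reward it is meant to raise. Exact balance between the contexts rules this out, and we determine how much imbalance can be tolerated.

We measure imbalance by $M$, the largest expected sum, over the remaining steps, of the squared ratio between the mean and the standard deviation of the step reward. Under a limit on the steering strength that does not involve the response length, chunk-wise sampling never lowers the expected reward if $M<1/4$, and the constant $1/4$ is optimal. If balance can be restored by small relative changes to the next-step probabilities, the threshold is exactly $6/17$. This follows from a new sharp martingale inequality. We also give a locally computable steering schedule that is an ascent direction at every imbalance, and find its minimal growth rate. Contrastive beam search has no positive threshold, even when the reward is a perfect verifier.

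## 1 Introduction

A language model can supply its own reward at inference time. Tan et al. (2026) evaluate a response $a$ under a positive context and a negative context, giving laws $\pi^+$ and $\pi^-$ alongside the base law $\pi$. They define

$$R(a)=\log\pi^+(a)-\log\pi^-(a),\qquad \pi_{\rm target}(a)\propto\pi(a)e^{\gamma R(a)},\tag{1}$$

where $\gamma=1/\alpha$ is the steering strength. The target never has lower expected reward than the base model. It also ignores whatever the contexts share: multiplying $\pi^+$ and $\pi^-$ by one positive function of the response, and renormalizing, changes $R$ only by a constant.

Their decoders act on prefixes, however, and inherit neither property. Let the first token be A or B with equal probability, and let the second decide correctness $g=\pm1$. The base model is correct with probability $0.9$ after A and $0.1$ after B. Suppose that the wording common to both contexts swaps these two numbers, producing a law $\mu$, and that $\pi^\pm=\mu\cdot(1\pm g/3)$. Then $R=g\log2$ is a perfect verifier. At $\gamma=0.7$ the target raises accuracy from $0.50$ to $0.73$. Token-by-token steering prefers B and lowers accuracy to $0.46$.

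This failure is excluded by the *balanced-contexts condition* of Tan et al., which requires the base model to be at equal KL divergence from the two contexts at every prefix. Two handwritten templates will not meet such a condition exactly. So we ask: *how unbalanced can the contexts be before steering backfires?*

The answer depends on a scale-free quantity $M$, defined in Section 3.1, that vanishes exactly for balanced contexts. We make no Markov or mixing assumption, and no constant depends on the vocabulary or the response length.

**Contributions.**

- We prove that the truncated sampler analyzed by Tan et al. has imbalance threshold $1/4$ for improving the reward, and $1/16$ for improving their KL-regularized objective (Theorem 1).
- We show that the first threshold rises to exactly $6/17$ when the imbalance is diffuse (Theorem 2).
- We find the exact threshold for a family of schedules that increase the strength with the accumulated imbalance. Beyond a critical growth rate the threshold is infinite (Theorem 3).
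- We show that contrastive beam search can lose an arbitrarily large factor in accuracy at arbitrarily small imbalance (Theorem 4).

## 2 Background

### 2.1 Truncated Sampling and Contrastive Beam Search

We fix the question and omit it from the notation. An *instance* is a triple $\pi,\pi^+,\pi^-$ of strictly positive laws on $\mathcal V^T$, with $\mathcal V$ finite. A response is cut into $n=T/K$ chunks $a_1,\dots,a_n$ of $K$ tokens each. The step reward and the prefix reward are

$$r_t=\log\frac{\pi^+(a_t\mid a_{<t})}{\pi^-(a_t\mid a_{<t})},\qquad R_t=\sum_{i\le t}r_i,$$

so $R=R_n$. The *truncated sampler* tilts each chunk and ignores the future:

$$\tilde\pi_\gamma(a_t\mid a_{<t})\propto\pi(a_t\mid a_{<t})e^{\gamma r_t},\qquad\gamma>0.\tag{2}$$

Its *gain* is $G(\gamma)=\mathbb E_{\tilde\pi_\gamma}R-\mathbb E_\pi R$. Steering *backfires* if $G(\gamma)<0$.

*Contrastive beam search* (CBS) holds $N$ prefixes and extends each by a chunk sampled from the base model at some temperature. It scores a prefix by $\log\pi(a_{\le t})+\gamma R_t$, divided by its length. It removes duplicates, keeps the best $N/W$ prefixes, and replicates them back to $N$. It returns the best complete response.

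### 2.2 Balanced Contexts

Unmarked expectations are under $\pi$, and $\mathbb E_t$ conditions on $a_{\le t}$. The *drift* of step $t$ is

$$d_t=\mathbb E_{t-1}r_t=D_{\rm KL}(\pi_t\|\pi_t^-)-D_{\rm KL}(\pi_t\|\pi_t^+),$$

where the subscript on a law denotes its conditional for $a_t$ given $a_{<t}$. The contexts are balanced if $d_t\equiv0$. In that case $\mathbb E_\pi R=0$, and tilting makes every conditional mean nonnegative, so $G(\gamma)\ge0$.

## 3 Method

We define the imbalance (Section 3.1), give the two thresholds (Sections 3.2 and 3.3), and then modify the sampler to handle large imbalance (Section 3.4). Appendix A contains all proofs.

### 3.1 Measuring Imbalance

Put $z_t=r_t-d_t$, $\sigma_t^2=\mathbb E_{t-1}z_t^2$ and $\theta_t=d_t/\sigma_t$. If $\sigma_t=0$, then $\pi_t^+$ is a multiple of $\pi_t^-$, so $r_t=0$, and we set $\theta_t=0$. The *imbalance* $M$ is defined by

$$m_t=\mathbb E_t\sum_{i>t}\theta_i^2,\qquad M=\max m_t.\tag{3}$$

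Maxima run over all steps and prefixes. Rescaling the rewards leaves $M$ unchanged. Their scale is measured separately by

$$\delta_t=\mathbb E_t\sum_{i>t}r_i,\qquad B=\max|r_t|+\max|\delta_t|.\tag{4}$$

Part (i) below bounds the imbalance by the shared effect of the contexts. Part (ii) lets us build instances by specifying only $\pi$ and the rewards.

**Proposition 1 (The Shared Model).**

*(i) Let $\mu_t$ be proportional to the logarithmic mean $(\pi_t^+-\pi_t^-)/(\log\pi_t^+-\log\pi_t^-)$, read as $\pi_t^+$ where the two agree. Let $\mu$ be the law with these conditionals. Then*

$$R_t=\mathbb E_\mu[R\mid a_{\le t}],\qquad \theta_t^2\le\chi^2(\mu_t\|\pi_t).$$

*(ii) Suppose that, at each prefix, a proposed step reward either vanishes identically or takes both signs. Then these rewards arise from some strictly positive pair $\pi^+,\pi^-$.*

The prefix reward is thus the exact value function of $\mu$, although it is used to steer $\pi$.

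### 3.2 The Imbalance Threshold

For $0<k\le1$, consider the guarantee

$$G(\gamma)\ \ge\ \frac{2(1-k)}{\gamma}\,D_{\rm KL}(\tilde\pi_\gamma\|\pi).\tag{5}$$

With $k=1$ it says that steering does not backfire. With $k=1/2$ it says that the sampler is at least as good as the base model for the objective $\mathbb E_\nu R-\gamma^{-1}D_{\rm KL}(\nu\|\pi)$, whose maximizer over $\nu$ is the target.

**Theorem 1 (Imbalance Threshold).** *Let $0<k\le1$.*

*(i) If $2\sqrt M+4\sqrt{\gamma B}\le k$, then (5) holds.*

*(ii) Let $2\sqrt{M_0}>k$. For every $K$ and $\gamma>0$, there are instances with $|\mathcal V|=2$, $M\le M_0$ and arbitrarily small $B$ on which (5) fails.*

The threshold is therefore $1/4$ for the reward and $1/16$ for the regularized objective. Larger chunks do not improve the worst case.

Part (i) does not require the steered law to be close to the base law. The quantity $B$ limits single steps and expected future reward, but it does not limit the fluctuations of $R$, and the divergence in (5) may be arbitrarily large.

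Some limit on the strength is necessary at every positive imbalance. Let $r_1$ be a fair sign. After $+1$ put $r_2=0$. After $-1$ put $r_2=4(\xi+h)/h$, where $\xi$ is another fair sign and $0<h<1$. Then $M=h^2$ and $\mathbb E_\pi R=2$, while the sampler's expected reward tends to $1$ as $\gamma\to\infty$.

### 3.3 Diffuse Imbalance

The instances in Theorem 1(ii) change the probability of one rare token by a constant factor. A template might instead change every probability only slightly. Where $\sigma_t>0$, multiplying $\pi_t$ by $1-\theta_tz_t/\sigma_t$ preserves its total mass and removes the drift. We call an instance *$\eta$-diffuse* if this repair changes no probability by more than a fraction $\eta$:

$$|\theta_tz_t|\le\eta\,\sigma_t\quad\text{for all }t\text{ and }a_{\le t}.$$

**Theorem 2 (Threshold for Diffuse Imbalance).** *Let $0<k\le1$ and $M_0>0$.*

*(i) If $\sqrt{17M_0/6}<k$, there is $\eta=\eta(M_0,k)>0$ such that (5) holds for every $\eta$-diffuse instance with $M\le M_0$ and $\gamma B\le\eta$.*

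*(ii) If $\sqrt{17M_0/6}>k$, then for every $\eta>0$, $K$ and $\gamma>0$, there are $\eta$-diffuse instances with $|\mathcal V|=2$, $M\le M_0$ and arbitrarily small $B$ on which (5) fails.*

The two thresholds become $6/17$ and $3/34$. Both theorems reduce to finding the best constant $C$ in

$$\mathbb E\sum_t|U_{t-1}\theta_t|\,s_t\le C\sqrt M\;\mathbb EU_n^2,\tag{6}$$

where $U$ is a martingale started at zero and $s_t$ is the conditional standard deviation of its increment. The classical Carleson embedding theorem gives $C=2$. We prove that the best constant in the diffuse limit is $\sqrt{17/6}\approx1.683$.

### 3.4 Scheduled Steering

Large imbalance makes early rewards poor predictors of the final reward. This suggests giving more weight to later steps. Algorithm 1 does so at a rate $\beta\ge0$. For $K=1$ it uses only the three next-token distributions already needed in (2).

> **Algorithm 1: Scheduled Contrastive Sampling**
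>
> Set $w_0=1$. For $t=1,\dots,n$:
>
> 1. Compute $\theta_t$ from $\pi_t,\pi_t^+,\pi_t^-$.
> 2. Set $w_t=w_{t-1}(1+\beta\theta_t^2)$.
> 3. Draw $a_t$ with probability proportional to $\pi(a_t\mid a_{<t})\exp(\gamma w_tr_t)$.

Write $G_\beta(\gamma)$ for its gain. For comparison, the gain of the exact target has derivative $\operatorname{Var}_\pi R$ at $\gamma=0$.

**Theorem 3 (Threshold of Every Schedule Rate).** *Define*

$$M^*(\beta)=\begin{cases}(1+\sqrt{1-\beta})^{-2},&0\le\beta<1,\\ \infty,&\beta\ge1.\end{cases}$$

*(i) If $M\le M^*(\beta)$, then $G_\beta'(0)\ge\frac12\operatorname{Var}_\pi R$.*

*(ii) If $M_0>M^*(\beta)$, then for every $K$ some instance with $M\le M_0$ has $G_\beta'(0)<0$.*

The rate $\beta=1$ thus gives an ascent direction for every base model and every pair $\pi^+\ne\pi^-$, and no smaller rate does. The case $\beta=0$ shows that the transition in Theorem 1 is abrupt. At $M=1/4$, weak steering still obtains at least half of the target's first-order gain, and just above $1/4$ it can backfire.

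## 4 Examples and Analysis

**Effect of response length.** A simple shared effect attains the thresholds of Theorems 1 and 3. The base model stops with probability $p$ at each step, and the shared model $\mu$ stops with probability $(1-h)p$. Appendix A.4 gives rewards for which the prefix score always favors stopping. If $h>1/2$ and $p$ is small, continuing has the higher expected final reward under the base model, except near the length limit. A template that slightly more than doubles the typical response length can therefore reverse the steering.

**Effect of pruning by rank.** The sampler reacts weakly to a small difference in score, whereas CBS uses only the order of the scores. This removes the safety margin.

**Theorem 4 (Beam Search Has No Positive Threshold).** *Fix integers $N\ge W\ge2$ with $W\mid N$, a chunk size $K$, a positive temperature, and $\gamma,\varepsilon>0$. There are an instance with $T=2K$, uniform base law and $M\le\varepsilon$, and a set $\mathcal C$ of correct responses, such that:*

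*(i) $R$ takes one value on $\mathcal C$ and one smaller value off $\mathcal C$;*

*(ii) $\tilde\pi_\gamma(\mathcal C)>\pi(\mathcal C)$;*

*(iii) CBS returns a correct response with probability at most $\varepsilon\,\pi(\mathcal C)$.*

Imbalance is essential to this failure. With a uniform base law and exact balance, the largest prefix reward in the beam is a submartingale, because the best prefix always survives and is extended. CBS then cannot lower the expected reward.

## 5 Related Work

**Contrastive and Value-Guided Decoding.** The reward, the truncated sampler, CBS and the balance condition are taken from Tan et al. (2026). For $K=1$, (2) is the DExperts rule (Liu et al., 2021). Rafailov et al. (2024) and Yuan et al. (2024) interpret a prefix log-ratio as a soft value function of the denominator model. Proposition 1(i) is a linear counterpart.

Under exact balance, (2) is controlled decoding (Mudgal et al., 2024). Zhou et al. (2025) show that this can be suboptimal for the regularized objective. Chan et al. (2026) compare local and global combinations of prompted models.

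**Error Bounds for Imperfect Guidance.** Tan et al. bound the total variation between the sampler and the target by a quantity of order $T^2/K$, with a better coefficient under exact balance. Zhu and Lu (2026) obtain the bound $2T\varepsilon$ under a uniform multiplicative Bellman error $\varepsilon$. Rohatgi et al. (2025) show how value errors compound, and control them by backtracking.

In reinforcement learning, improvement under an exact critic is classical, and Kakade and Langford (2002) treat approximate improvement. The ISPO paper (arXiv:2612.43877) bounds the error of a stale critic by a standard deviation times the square root of a $\chi^2$ divergence, using the same Cauchy–Schwarz step as Proposition 1.

An additive error bound leaves the sign of the gain open when the gain is smaller than the error. To our knowledge, no sharp threshold for that sign was known.

**Martingale Inequalities.** In mathematical finance, $\sum\theta_t^2$ is called the mean–variance tradeoff, and the bound in Proposition 1(i) is that of Hansen and Jagannathan (1991). Delbaen et al. (1997) use a BMO condition of the form (3) to control drifts by martingale parts. The weights in Algorithm 1 are modeled on the weighted norms used for backward stochastic differential equations (El Karoui and Huang, 1997).

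Inequality (6) bounds the quadratic form of a martingale paraproduct. Its validity with $C=2$ and the Bellman function method are standard (Nazarov et al., 2001; Treil, 2011). Our length example adapts the near-extremizers of Hardy's inequality. Domelevo et al. (2026) prove a Carleson embedding with constant $e$ for systems of martingales with additional orthogonality relations. We know of no earlier appearance of the constant $\sqrt{17/6}$.

## 6 Conclusion and Future Work

Contrastive steering tolerates a fixed amount of imbalance, whatever the response length. The amount is $1/4$ for the truncated sampler, $6/17$ when the imbalance is diffuse, and zero for beam search.

These are worst-case thresholds. We have not measured $M$ on language models, where it may be much larger, and large $M$ need not cause harm. The guarantees concern $R$, so they imply better accuracy only to the extent that $R$ reflects correctness. Theorem 3 concerns the derivative at zero strength, and its weights can grow quickly. Two open problems are a practical version of the schedule at finite strength, and the exact threshold when $\gamma B$ is large.

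## A Proofs

### A.1 The Shared Model

**Proof of Proposition 1.** The product $\mu_tr_t$ is proportional to $\pi_t^+-\pi_t^-$, which sums to zero. Hence $R_t$ is a $\mu$-martingale. It also follows that $d_t=\mathbb E_{t-1}[(1-\mu_t/\pi_t)z_t]$, and Cauchy–Schwarz completes (i).

For (ii), suppose $r_t$ takes both signs. The intermediate value theorem gives a strictly positive probability vector $\pi_t^-$ with $\sum\pi_t^-e^{r_t}=1$. If $r_t\equiv0$, any strictly positive probability vector works. Put $\pi_t^+=\pi_t^-e^{r_t}$. ∎

### A.2 The Martingale Inequality

**Lemma 1 (Upper Bounds).** *On a finite filtered probability space, let $U$ be a martingale with $U_0=0$, increments $u_t$, and $s_t=(\mathbb E_{t-1}u_t^2)^{1/2}$. Let $\theta$ be predictable, with $m_t=\mathbb E_t\sum_{i>t}\theta_i^2\le M$ for all $t$. Then*

$$\mathbb E\sum_t|U_{t-1}\theta_t|s_t\le k_0\,\mathbb EU_n^2\tag{7}$$

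*holds in each of the following cases:*

*(a) $k_0=2\sqrt M$;*

*(b) $k_0>\sqrt{17M/6}$ and $|\theta_tu_t|\le\eta_0s_t$ for all $t$, where $\eta_0>0$ depends only on $M$ and $k_0$.*

**Proof.** **Part (a)** is the classical argument. With $A_t=\max_{i\le t}U_i^2$, summation by parts and Doob's inequality give

$$\mathbb E\sum_tU_{t-1}^2\theta_t^2\le\mathbb E\sum_{i\ge1}(A_i-A_{i-1})m_i\le M\,\mathbb EA_n\le4M\,\mathbb EU_n^2.$$

Apply Cauchy–Schwarz and $\mathbb E\sum s_t^2=\mathbb EU_n^2$.

**Part (b).** Dividing $\theta$ by $k_0$, we may assume $k_0=1$ and $0<M<6/17$. We may set $\theta_t=0$ wherever $s_t=0$. The hypothesis then implies $|\theta_t|\le\eta_0$.

*Step 1: the Bellman function.* For $x\in[1/2,1)$, define

$$m(x)=\frac{384}{289}\int_{1/2}^x(1-y^3)\,dy,\qquad b(m(x))=\frac4{17}\Big(x^2+\frac2x\Big).$$

This gives a smooth positive function $b$ on $[0,6/17)$ with $b(0)=1$. Differentiating with respect to $m$,

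$$b'=-\frac{17}{48x^2},\qquad b''>0,\qquad\frac{2b'^2}{b''}=\frac8{17}\Big(\frac1x-x^2\Big).$$

Hence $b-2b'^2/b''=12x^2/17=1/(4|b'|)$. Replace $b(m)$ by $b(\lambda m)$, where $\lambda>1$ and $\lambda M<6/17$. The left side of this identity is unaffected and the right side is divided by $\lambda$. On $[0,M]$ we now have

$$b-2b'^2/b''>\kappa,\qquad\text{where }\kappa=1/(4|b'|).\tag{8}$$

*Step 2: a pointwise bound.* For $v\in\mathbb R$ and $\bar m,m'\in[0,M]$, let

$$\mathcal D=b(m')(1+v)^2-b(\bar m)(1+2v)-b'(\bar m)(m'-\bar m).$$

We claim that, if $\eta_0$ is small enough,

$$\mathcal D\ge hv-|b'(m)|h^2\tag{9}$$

for all $|h|\le\eta_0$ and all $m\in[0,M]$ with $|m-\bar m|\le\eta_0^2$.

Since $bb''>2b'^2$, the function $\mathcal D$ is convex in $(v,m')$. It vanishes together with its gradient at $(0,\bar m)$. By (8), half its Hessian at that point, minus $\operatorname{diag}(\kappa(\bar m),0)$, is positive definite. Compactness gives $c,\rho>0$, independent of $\bar m$, such that

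$$\mathcal D\ge(\kappa(\bar m)+c)v^2+c(m'-\bar m)^2\quad\text{when }v^2+(m'-\bar m)^2\le\rho^2.$$

Outside this disc, convexity along rays from its center gives $\mathcal D\ge c\rho|v|$.

Choose $\eta_0\le c\rho$ so small that $|m-\bar m|\le\eta_0^2$ implies $\kappa(m)\le\kappa(\bar m)+c$. Outside the disc, (9) is immediate. Inside, it follows from $hv\le\kappa(m)v^2+|b'(m)|h^2$.

*Step 3: summation.* Suppose $U_{t-1}\ne0$. In (9), take

$$v=\frac{u_t}{U_{t-1}},\qquad h=\operatorname{sgn}(U_{t-1})\frac{|\theta_t|u_t}{s_t},\qquad m'=m_t,\qquad\bar m=\mathbb E_{t-1}m_t,$$

and $m=m_{t-1}=\bar m+\theta_t^2$, with $h=0$ if $s_t=0$. Convexity gives $b(\bar m)-|b'(m)|\theta_t^2\ge b(m)$. Taking conditional expectations in (9) and multiplying by $U_{t-1}^2$ yields

$$\mathbb E_{t-1}[b(m_t)U_t^2]\ge b(m_{t-1})U_{t-1}^2+|U_{t-1}\theta_t|s_t.$$

This is also true when $U_{t-1}=0$. Sum over $t$ and use $b(m_n)=b(0)=1$. ∎

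**Lemma 2 (Optimality of $6/17$).** *Let $M>6/17$ and $\eta>0$. There are finitely many independent fair signs $\xi_t$, and predictable $s_t\in\mathbb R$ and $\theta_t\in[-\eta,\eta]$ with all $m_t=\mathbb E_t\sum_{i>t}\theta_i^2\le M$, such that $U_t=\sum_{i\le t}s_i\xi_i$ satisfies*

$$\mathbb E\sum_tU_{t-1}\theta_ts_t>\mathbb EU_n^2.$$

**Proof.** Call any finite predictable choice of $(s,\theta)$ with $|\theta_t|\le\eta$ and $m_t\le M$ a *scheme*. For $m\in[0,M]$, let

$$b(m)=\inf\mathbb E\Big[U_n^2-\sum_tU_{t-1}\theta_ts_t\Big],$$

where the infimum is over schemes with $m_0\le m$, and $U$ is started at $U_0=1$. The function $b$ is nonincreasing, and the empty scheme gives $b\le1$.

Multiplying $U_0$ and all $s_t$ by $y$ multiplies the objective by $y^2$. So if $b(m)<0$ for some $m$, a first step with $s_1=1$ and $\theta_1=0$ from $U_0=0$ proves the lemma. We assume $b\ge0$ and derive $M\le6/17$.

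*Step 1: a differential inequality.* Follow one step by nearly optimal schemes, padded with null steps to a common length. This gives

$$b(m)\le\tfrac12\big[b(m_+)(1+s)^2+b(m_-)(1-s)^2\big]-\theta s\tag{10}$$

whenever $m,m_\pm\in[0,M]$, $|\theta|\le\eta$ and $m=\theta^2+(m_++m_-)/2$.

Taking $s=\theta=0$ shows that the bounded function $b$ is midpoint convex, hence convex. Its right derivative $b'$ is differentiable at almost every $m\in(0,M)$, and $b$ has a second-order expansion at such points. Put $s=\epsilon$, $\theta=\epsilon P$ and $m_\pm=m-\theta^2\pm\epsilon Q$ in (10), and let $\epsilon\to0$. We obtain

$$0\le b+2b'Q+\tfrac12b''Q^2-b'P^2-P\quad\text{for all }P,Q\in\mathbb R.$$

This forces $b'<0<b''$. With $\kappa=1/(4|b'|)$, minimizing over $P$ and $Q$ gives $b-\kappa\ge2b'^2/b''>0$. Thus, almost everywhere,

$$b'=-\frac1{4\kappa},\qquad\kappa'=\frac{b''}{4b'^2}\ge\frac1{2(b-\kappa)}.\tag{11}$$

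Since $b$ is nonincreasing and $\kappa$ is nondecreasing, $0<\kappa<b$ holds throughout $(0,M)$.

*Step 2: solutions of (11) have bounded lifetime.* Every point of the cone $0<\kappa<b$ has a unique representation

$$b=\lambda(x^2+2/x),\qquad\kappa=3\lambda x^2,\qquad\lambda>0,\quad0<x<1.$$

Here $x\le1/2$ exactly when $\kappa\le3b/17$. Define

$$V(b,\kappa)=\begin{cases}6b^2/17,&x\le1/2,\\ \lambda^2(18-24x+6x^4),&x\ge1/2.\end{cases}$$

In the second region, $V=18\lambda^2-4b\kappa+2\kappa^2$ and $108\lambda^3=\kappa(3b-\kappa)^2$. Differentiating gives

$$V_b=4\kappa\Big(\frac1x-1\Big),\qquad V_\kappa=-2(b-\kappa)\Big(2-\frac1x\Big).$$

The two definitions and their first derivatives agree at $x=1/2$. So $V$ is $C^1$ on the cone, with $V_b\ge0\ge V_\kappa$ and $0\le V\le6b^2/17$. In both regions,

$$\frac{V_b}{4\kappa}-\frac{V_\kappa}{2(b-\kappa)}\ge1.$$

The function $m\mapsto V(b(m),\kappa(m))$ is therefore nonincreasing on $(0,M)$ and takes values in $[0,6/17]$. By (11), its derivative is at most $-1$ almost everywhere. A monotone function changes by at least the integral of the absolute value of its derivative, so $M\le6/17$. ∎

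### A.3 Guarantees at Finite Strength

**Proof of Theorems 1(i) and 2(i).** We may assume $B>0$. For Theorem 1, put $k_0=2\sqrt M$ and $\epsilon=\sqrt{\gamma B}$. For Theorem 2, choose $k_0$ strictly between $\sqrt{17M_0/6}$ and $k$. Then put $\epsilon=(k-k_0)/4$ and $\eta=\min(\epsilon^2,\eta_0/8)$, with $\eta_0=\eta_0(M_0,k_0)$ from Lemma 1(b). In both cases,

$$\gamma B\le\epsilon^2,\qquad k_0+4\epsilon\le k,\qquad0<\epsilon\le1/4.$$

Set $\Lambda=e^{2\epsilon^2}/(1-\epsilon)$. Then $\Lambda^{-2}\ge(1-2\epsilon)(1-4\epsilon^2)\ge1-3\epsilon\ge1/4$.

With these constants fixed, we show by induction on $n$ that

$$J:=\gamma G(\gamma)-2(1-k)D_{\rm KL}(\tilde\pi_\gamma\|\pi)\ge0.$$

The case $n=0$ is trivial. Conditioning on a prefix preserves the upper bounds on $M$ and $B$, and preserves diffuseness.

*Step 1: stop when the density has moved.* Let

$$D_t=\prod_{i\le t}\frac{e^{\gamma r_i}}{\mathbb E_{i-1}e^{\gamma r_i}}$$

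be the density martingale of $\tilde\pi_\gamma$. Let $\tau\ge1$ be the first time that $|D_t-1|\ge\epsilon$, or $n$ if there is none. Put $U_t=D_{t\wedge\tau}-1$ and $S=\mathbb EU_n^2$, and define $u_t,s_t$ as in Lemma 1. Splitting the gain and the divergence at $\tau$ gives

$$J=\gamma\,\mathbb E[U_nR]-2(1-k)\,\mathbb E[D_\tau\log D_\tau]+\mathbb E[D_\tau J(a_{\le\tau})],\tag{12}$$

where $J(a_{\le\tau})$ is the value of $J$ for the conditioned instance. The last term is nonnegative by induction.

We have $D_\tau\ge1/\Lambda$. On $[1/\Lambda,\infty)$, Taylor's theorem gives $x\log x\le(x-1)+\Lambda(x-1)^2/2$. Hence

$$\mathbb E[D_\tau\log D_\tau]\le\Lambda S/2.\tag{13}$$

*Step 2: bound the first term of (12).* The martingale property gives

$$\mathbb E[U_nR]=\mathbb E\sum_{t\le\tau}u_tz_t+\mathbb E\sum_{t\le\tau}U_{t-1}d_t+\mathbb E[U_\tau\delta_\tau].\tag{14}$$

Fix a prefix $a_{<t}$ on which $t\le\tau$. Then $u_t$ is a function of $r_t$ whose derivative on $[-B,B]$ lies in $[\gamma/\Lambda,\gamma\Lambda]$. Use $\operatorname{Cov}(X,Y)=\frac12\mathbb E[(X-X')(Y-Y')]$, with $(X',Y')$ an independent copy, to obtain

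$$\gamma\,\mathbb E_{t-1}[u_tz_t]\ge s_t^2/\Lambda,\qquad\gamma\sigma_t\le\Lambda s_t.$$

In the diffuse case, since $u_t$ has conditional mean zero, we also have

$$|\theta_tu_t|\le2\gamma\Lambda\max_{a_t}|\theta_tz_t|\le2\gamma\Lambda\eta\sigma_t\le2\Lambda^2\eta s_t\le\eta_0s_t.$$

After time $\tau$, both $u_t$ and $s_t$ vanish. So Lemma 1 applies in both cases. As $d_t=\theta_t\sigma_t$, it gives

$$\gamma\,\mathbb E\sum_{t\le\tau}|U_{t-1}d_t|\le\Lambda k_0S.$$

Finally, $\delta_\tau=0$ if $\tau=n$, and $|U_\tau|\ge\epsilon$ otherwise. Hence $\gamma|U_\tau\delta_\tau|\le\epsilon U_\tau^2$. Substituting the three bounds in (14),

$$\gamma\,\mathbb E[U_nR]\ge(\Lambda^{-1}-\Lambda k_0-\epsilon)S.$$

Together with (12) and (13), this yields

$$J\ge\Lambda S\,(\Lambda^{-2}-k_0-\epsilon-1+k)\ge\Lambda S\,(k-k_0-4\epsilon)\ge0.\qquad∎$$

### A.4 Instances That Backfire

It suffices to construct instances with $K=1$. For larger $K$, let the first token of each chunk carry the construction, and make all other tokens independent and uniform under all three laws.

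Put $y_t=\delta_t-\mathbb E_{t-1}\delta_t$. Since $\delta_{t-1}=d_t+\mathbb E_{t-1}\delta_t$, we have $\mathbb E_tR-\mathbb E_{t-1}R=z_t+y_t$. For a fixed instance, the density of Algorithm 1 with respect to $\pi$ is $1+\gamma\sum w_tz_t+O(\gamma^2)$, and $w_t$ is predictable. Therefore

$$G_\beta'(0)=\mathbb E\sum_tw_tz_t(z_t+y_t).\tag{15}$$

For $\beta=0$, write $Z_t=\sum_{i\le t}z_i$. The same expansion gives

$$G'(0)=\mathbb E[Z_nR]=\mathbb EZ_n^2+\mathbb E\sum_tZ_{t-1}d_t,\qquad D_{\rm KL}(\tilde\pi_\gamma\|\pi)=\tfrac12\gamma^2\,\mathbb EZ_n^2+O(\gamma^3).$$

Thus (5) fails for all sufficiently small $\gamma$ if

$$G'(0)<(1-k)\,\mathbb EZ_n^2.\tag{16}$$

Proposition 1(ii) lets us multiply all rewards by any $\epsilon>0$. This preserves $M$ and diffuseness, and multiplies $B$ by $\epsilon$. Inequality (5) for the new instance at strength $\gamma$ is (5) for the old instance at strength $\epsilon\gamma$. So Theorems 1(ii) and 2(ii) both reduce to (16).

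**Proof of Theorem 2(ii).** We may assume $\eta<1$. Take $(s_t,\theta_t,\xi_t)$ from Lemma 2 with bound $M_0/k^2>6/17$. Let $\pi$ be the law of the signs, and put $r_t=s_t(\xi_t-k\theta_t)$. Proposition 1(ii) applies because $|k\theta_t|<1$.

The mean-to-deviation ratio of $r_t$ has absolute value at most $k|\theta_t|$, and $|z_t|=\sigma_t$. The instance is therefore $\eta$-diffuse, with $M\le M_0$. Moreover $Z=U$ and $\mathbb E\sum Z_{t-1}d_t<-k\,\mathbb EZ_n^2$, which is (16). ∎

**Proof of Theorems 1(ii) and 3(ii).** Take $\mathcal V=\{\text{go},\text{stop}\}$ and $h,p\in(0,1)$. Call a prefix *live* if it contains no stop. At a live prefix, $\pi$ stops with probability $p$, and

$$r_t=\rho^t\big(\mathbf 1[a_t=\text{stop}]-(1-h)p\big),$$

with $\rho>0$ chosen below. At other prefixes, $\pi$ is uniform and $r_t=0$. Proposition 1(ii) applies. At a live prefix,

$$d_t=hp\rho^t,\qquad z_t=\rho^t(\mathbf 1[a_t=\text{stop}]-p),\qquad\theta_t^2=\vartheta:=\frac{h^2p}{1-p}.$$

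The expected number of remaining live steps is at most $1/p$, so $M\le h^2/(1-p)$.

Choose $\rho^{-2}=(1-p)(1+\beta\vartheta)$. Then $\mathbb E[w_tz_t^2]=p$ for every $t$, and $\omega:=\rho(1-p)<1$. If $a_{\le t}$ is live, then

$$\delta_t=hp\rho^{t+1}\frac{1-\omega^{n-t}}{1-\omega},$$

and otherwise $\delta_t=0$. Consequently

$$y_t=-H(1-\omega^{n-t})z_t,\qquad\text{where }H=\frac{hp\rho}{1-\omega}.$$

By (15), $G_\beta'(0)/(np)\to1-H$ as $n\to\infty$. As $p\to0$, we have $\rho\to1$ and $1-\omega\sim p(1+\beta h^2)/2$, so

$$H\to\frac{2h}{1+\beta h^2}.$$

For Theorem 1(ii), take $\beta=0$ and $k/2<h<\min(1,\sqrt{M_0})$. For small $p$ we have $H>k$ and $M\le M_0$. Since $\mathbb EZ_n^2=np$, (16) holds for large $n$.

For Theorem 3(ii), take $(1+\sqrt{1-\beta})^{-1}<h<\min(1,\sqrt{M_0})$. Then $(1-h)^2<(1-\beta)h^2$, that is, $2h>1+\beta h^2$. For small $p$ we have $H>1$ and $M\le M_0$, so $G_\beta'(0)<0$ for large $n$. ∎

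### A.5 The Schedule

**Proof of Theorem 3(i).** If $\beta\ge1$, let $\phi\equiv1$. Otherwise put

$$\lambda=\sqrt{1-\beta},\qquad c=\frac{(1+\lambda)^2}{\lambda},\qquad\phi(m)=\frac{cm}{1+cm}.$$

In both cases $\phi$ is concave, and $\phi'+\beta\phi\ge1$ on $[0,M]$. In the second case this inequality reads $c\ge(1+cm)(1+\lambda^2cm)$, which holds because $cm\le1/\lambda$.

Let $\Psi_t=\delta_t^2/\phi(m_t)$. If $m_t=0$ then $\delta_t=0$, and we read $0/0$ as $0$ throughout. Write $\bar\delta=\mathbb E_{t-1}\delta_t$ and $\bar m=\mathbb E_{t-1}m_t=m_{t-1}-\theta_t^2$.

The function $1/\phi$ is either $1$ or $1+1/(cm)$, and $\mathbb E_{t-1}[\delta_t^2/m_t]\ge\bar\delta^2/\bar m$ by Cauchy–Schwarz. Hence

$$\mathbb E_{t-1}\Psi_t\ge\mathbb E_{t-1}y_t^2+\bar\delta^2/\phi(\bar m).$$

A second use of Cauchy–Schwarz gives

$$\delta_{t-1}^2=(\theta_t\sigma_t+\bar\delta)^2\le\big(\sigma_t^2+\bar\delta^2/\phi(\bar m)\big)\big(\theta_t^2+\phi(\bar m)\big).$$

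By concavity,

$$\theta_t^2+\phi(\bar m)\le\phi(m_{t-1})+\theta_t^2\big(1-\phi'(m_{t-1})\big)\le(1+\beta\theta_t^2)\,\phi(m_{t-1}).$$

Combining the three displays,

$$w_{t-1}\Psi_{t-1}\le w_t\,\mathbb E_{t-1}\big[z_t^2-y_t^2+\Psi_t\big].$$

Since $\Psi_0\ge0=\Psi_n$, summation gives $\mathbb E\sum w_t(z_t^2-y_t^2)\ge0$. Now use (15), the identity $2z(z+y)=(z+y)^2+z^2-y^2$, and $w_t\ge1$:

$$2G_\beta'(0)\ge\mathbb E\sum_tw_t(z_t+y_t)^2\ge\operatorname{Var}_\pi R.\qquad∎$$

### A.6 Beam Search

**Proof of Theorem 4.** Let $j$ be a large integer, let $|\mathcal V|=j^4$, and let $\pi$ be uniform, so that temperature has no effect. Only the first token of each chunk will matter.

Call the first chunk *promising* if its first token lies in a fixed fraction $1/j$ of $\mathcal V$, and *dull* otherwise. A response is correct if the first token of its second chunk lies in a fixed set. This set is a fraction $j^{-2}$ of $\mathcal V$ after a promising chunk, and a fraction $j^{-4}$ after a dull one. Thus $\pi(\mathcal C)\ge j^{-3}$.

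Let $\nu$ agree with $\pi$, except that after a promising chunk it gives the correct continuations total probability $j^{-6}$. It remains uniform within the correct continuations and within the incorrect ones. With $v_t=\nu(\mathcal C\mid a_{\le t})$ and $0<s<1$, put

$$\pi^\pm=\nu\cdot\big(1\pm s(\mathbf 1_{\mathcal C}-v_0)\big),\qquad\text{so that}\qquad R_t=\log\frac{1+s(v_t-v_0)}{1-s(v_t-v_0)}.$$

This proves (i).

As $s\to0$, we have $B\to0$ and $r_t/(2s)\to v_t-v_{t-1}$, which has positive conditional variance at every prefix. Hence $\theta_t\to0$ at the root and after a dull chunk. After a promising chunk,

$$\theta_2^2\to\frac{(j^{-2}-j^{-6})^2}{j^{-2}(1-j^{-2})}<2j^{-2}.$$

For large $j$ and then small $s$, we obtain $M\le2j^{-2}\le\varepsilon$ and $2\sqrt M+4\sqrt{\gamma B}<1$. Since $\tilde\pi_\gamma\ne\pi$, Theorem 1(i) gives $G(\gamma)>0$. By (i), this is (ii).

At the pruning step, every dull chunk outranks every promising chunk, because $j^{-4}>j^{-6}$. Suppose that the $N$ first chunks are distinct and that at most one is promising. Since $N-1\ge N/W$, all survivors are then dull. The complementary event has probability at most $\binom N2(j^{-4}+j^{-2})\le N^2j^{-2}$.

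A union bound over the $N$ completed responses shows that the probability that any of them is correct is at most

$$Nj^{-4}+N^2j^{-2}\cdot Nj^{-2}\le\frac{2N^3}{j}\,\pi(\mathcal C).$$

Taking $j\ge2N^3/\varepsilon$ proves (iii). ∎
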